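# Exact Decomposition Bounds and the Complexity of Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP inference maximizes over some variables of a graphical model after summing out the others. Unlike marginalization and MAP, it is NP-hard on trees, and its complexity on trees of Boolean variables has been open. We show that this case is solvable in polynomial time. Our method extends the Hölder decomposition bound of Ping, Liu and Ihler by letting each cost shift be a finite set of tables. The extended bound can be made exact, and on Boolean trees sets of linear size suffice. The same method gives a dichotomy. With at most $d$ states per variable, for any fixed $d\ge3$, marginal MAP on a minor-closed class of graphs is polynomial if the class omits some comb, and NP-hard otherwise.

## 1 Introduction

Graphical models support three basic queries: summation, maximization (MAP), and marginal MAP, which combines the two. For the first two, tractability is governed by treewidth [6]. Marginal MAP behaves differently, because its sums must be carried out before its maxima. It is NP-hard on polytrees [17], and even on trees with a bounded number of states [7]. De Campos [8] left open the simplest case, a tree of Boolean variables.

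Decomposition bounds avoid this difficulty by giving up exactness. Ping, Liu and Ihler [18] use Hölder's inequality to split the weight of each summed variable among its cliques. They then tighten the resulting local terms by shifting costs between them.

In this work, we split the weight of a summed variable among *competing assignments of the maximized variables*. This yields three results:

1. *An exact bound.* With set-valued cost shifts, the decomposition remains a valid upper bound and can be made exact on every tree.
2. *Boolean trees.* Marginal MAP is polynomial on trees whose summed variables are Boolean, which settles the question of [8].
3. *A dichotomy.* The comb $C_k$ is a path on $k$ vertices with one leaf attached to each. For three or more states, combs are the only source of hardness in minor-closed classes.

Sections 2 and 3 cover notation and earlier work. Section 4 derives the bound, Section 5 turns it into algorithms, and Section 6 gives the matching hardness results. All proofs are in the supplement.

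## 2 Background

Consider variables $x_i\in\mathcal X_i$ for $i\in V$, with $|V|=n$ and $d_i=|\mathcal X_i|$. The factors $\psi_\alpha(x_\alpha)$ are tables of non-negative rationals. The graph $G$ joins two variables when they share a factor. Bayesian networks with evidence are a special case.

Given a partition of $V$ into sum nodes $A$ and max nodes $B$, define
$$Q(x_B)=\sum_{x_A}\prod_\alpha\psi_\alpha(x_\alpha),\qquad \Phi=\max_{x_B}\log Q(x_B).\tag{1}$$
Solving marginal MAP means finding an exact maximizer, and polynomial time refers to the bit length of the input. We assume positive factors and write $\theta_\alpha=\log\psi_\alpha$. Supplement C removes this assumption.

The power sum with weight $w>0$ is $\bigoplus^{w}_x f=\big(\sum_x f(x)^{1/w}\big)^w$. For positive weights with $\sum_k w_k=1$, Hölder's inequality reads
$$\sum_x\prod_k f_k(x)\le\prod_k\bigoplus\nolimits^{w_k}_x f_k .\tag{2}$$
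The bound of [18] applies such a split at every variable.

## 3 Related Work

The standard tractable case of marginal MAP is bounded *constrained* treewidth, in which sum nodes are eliminated first [17]. It includes the $A$-$B$ trees of [13], but excludes even a star with a summed center.

De Campos [7] proved hardness for Boolean polytrees and for trees with few states. He also gave an approximation scheme for bounded treewidth and bounded domains. Its running time is polynomial in $1/\varepsilon$, whereas exact solution requires exponentially small error. The experiments in [8] suggested that Boolean trees might be tractable.

Propagating sets of candidate messages is due to this line of work [7, 14], where candidates are pruned by dominance or by convex combinations of probabilities. We prune by convex combinations of their *logarithms*. This is justified by the Hölder argument behind [12, 18], and it turns products of messages into Minkowski sums.

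The geometric tools have a long history. Pruned Minkowski sums appear in POMDP solvers [5] and polytope propagation [16]. Their size in fixed dimension was bounded in [10], and related counts are used to maximize convex functions in [15].

We also need to count optimal paths under parametric weights. For unrestricted width the known upper bounds are quasi-polynomial [11, 1], and Lemma 5.4 gives a polynomial bound for bounded width. Lemma 5.3 follows the necklace arguments of [3, 9].

## 4 Set-Valued Decomposition Bound

In this section, we bound the loss from replacing one set of candidate tables by another. For finite nonempty sets $S,S'$ of real tables on a common index set, let
$$\operatorname{gap}(S,S')=\max_{s\in S}\ \min_{w}\ \max_y\Big[s(y)-\sum_{s'\in S'}w_{s'}\,s'(y)\Big],$$
where $w$ ranges over probability vectors on $S'$. Summing out a variable never increases this loss.

**Theorem 4.1.** *Let $F(u)(y)=\log\sum_x\exp[\theta(x,y)+u(x,y)]$. Then $\operatorname{gap}(F(S),F(S'))\le\operatorname{gap}(S,S')$.*

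### 4.1 Including Sets of Cost Shifts

Let $G$ be a tree with root $r$, and give $r$ a dummy parent with one state. Collect the log-factors into tables $\theta_i(x,y)$, where $x$ is the state of $i$ and $y$ that of its parent. Put $F_i(u)(y)=\log\sum_x\exp[\theta_i(x,y)+u(x)]$. For a set $U$ of tables on $\mathcal X_i$, define
$$E_i(U)=\begin{cases}F_i(U),& i\in A,\\ \{\theta_i(x,\cdot)+\max_{u\in U}u(x):x\in\mathcal X_i\},& i\in B.\end{cases}$$

Give each node $i$ a finite nonempty set $\Delta_i$ of tables on its parent's states. Let $U_i=\sum_j\Delta_j$ be the Minkowski sum over the children $j$ of $i$, with $U_i=\{0\}$ at a leaf.

**Theorem 4.2.** *For every choice of the sets $\Delta_i$,*
$$\Phi\le L(\Delta):=\max\Delta_r+\sum_{i\in V}\operatorname{gap}\big(E_i(U_i),\Delta_i\big).\tag{3}$$

### 4.2 Dual Form and Relation to Earlier Bounds

If every $\Delta_i$ is a singleton $\{\delta_i\}$, the term of a sum node is
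$$\max_y\log\sum_x\exp\Big[\theta_i(x,y)+\sum_j\delta_j(x)-\delta_i(y)\Big].$$
This is a clique term of [18], with weight one on the child and zero on the parent.

Larger sets are easier to understand in terms of beliefs. For a probability vector $b$, let $\sigma_S(b)=\max_{s\in S}\langle b,s\rangle$.

**Proposition 4.3.** *We have $\operatorname{gap}(S,S')=\max_b[\sigma_S(b)-\sigma_{S'}(b)]$. Consequently $\operatorname{gap}$ satisfies the triangle inequality, and*
$$\operatorname{gap}\Big(\sum_jS_j,\sum_jS'_j\Big)\le\sum_j\operatorname{gap}(S_j,S'_j),\qquad \operatorname{gap}\Big(\bigcup_jS_j,\bigcup_jS'_j\Big)\le\max_j\operatorname{gap}(S_j,S'_j).$$

An ordinary cost shift is thus a linear function of a belief, and a set-valued shift is a convex piecewise linear one.

## 5 Making the Bound Exact

We now construct small sets that make (3) tight. Let $\operatorname{prune}(S)$ be the set of linear pieces of $\sigma_S$, that is, the tables $s\in S$ that attain $\sigma_S$ on a nonempty relatively open subset of the simplex. Pruning leaves $\sigma_S$ unchanged, so it has zero gap.

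**Lemma 5.1.** *Let $S_1,\dots,S_p\subset\mathbb Q^q$ have sizes $N_1,\dots,N_p$. Then $\operatorname{prune}(\sum_jS_j)$ has at most $(\sum_jN_j)^{2q}$ elements, and for fixed $q$ it is computable in polynomial time. If $q=2$, it has at most $1+\sum_j(N_j-1)$ elements.*

### 5.1 Boolean Trees

A belief on a Boolean variable is a point of an interval. The sizes of the sets therefore add when subtrees are combined, and summing out a node cannot increase them.

> **Algorithm 1: Exact decomposition on a tree**
>
> **Input:** a rooted tree model and a precision $\eta$.
>
> For each node $i$, visiting its children $j$ first:
> 1. If $i\in A$, set $\Delta_i\leftarrow F_i(\operatorname{prune}(\sum_j\Delta_j))$.
> 2. If $i\in B$, set $\Delta_i\leftarrow\{\theta_i(x,\cdot)+\sum_j\max_{\delta\in\Delta_j}\delta(x):x\in\mathcal X_i\}$.
> 3. Round all entries to within $\eta$. For each table, record the child tables that produced it, and also $x$ if $i\in B$.
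>
> **Output:** the assignment recorded for the largest element of $\Delta_r$.

**Theorem 5.2.** *Without rounding, Algorithm 1 gives $L(\Delta)=\Phi$ on every tree. If all sum variables are Boolean, each $\Delta_i$ has at most $1+\sum_{k\in B}(d_k-1)$ elements, and for a suitable $\eta$ the algorithm solves marginal MAP exactly in polynomial time. If all variables are Boolean, it uses $O(n^2\log n)$ arithmetic operations and evaluations of $\exp$ and $\log$.*

The max variables may have any number of states. Forests are handled one component at a time.

### 5.2 Graphs That Exclude a Comb

With more states, each Minkowski sum may raise the set size to a constant power, so we can afford only boundedly many levels of sums.

Define the *depth* of a path to be zero. The depth of any other connected graph $G$ is $1+\min_v\operatorname{depth}(G-v)$. The depth of a disconnected graph is the maximum over its components.

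**Lemma 5.3.** *A graph with no $C_k$ minor has depth at most $2k^2$.*

The paths that remain can be long, and each may be attached along its whole length to the deleted variables. Its candidate tables are then sums of vectors along paths of a layered graph.

**Lemma 5.4.** *Consider layers $0,\dots,n$ of $w$ vertices each, with an arc from every vertex to every vertex of the next layer. Give each arc a weight in $\mathbb R^q$, and fix endpoints in layers $0$ and $n$. The convex hull of the total weights of the paths between these endpoints has at most $(n+2)^{c}$ vertices, where $c$ depends only on $w$ and $q$.*

**Theorem 5.5.** *For fixed $d$ and $k$, marginal MAP is solvable in polynomial time on models with at most $d$ states per variable whose graph has no $C_k$ minor.*

The factors may have any arity, and the partition into $A$ and $B$ is arbitrary. Examples include stars, wheels and graphs without long paths. All three families have unbounded constrained treewidth.

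## 6 Hardness

The following reduction shows where these algorithms must stop. It adapts de Campos's encoding of a number problem by a concave quadratic [7]. We do not claim the hardness of trees with few states as new, and include the proof to obtain the exact graphs we need.

**Theorem 6.1.** *Marginal MAP is NP-hard in each of the following cases:*

*(a) combs with three-state sum variables on the path and Boolean max variables at the leaves;*

*(b) Boolean pairwise models on a chain of triangles, in which consecutive triangles share one vertex.*

Theorem 5.2 therefore extends neither to three states nor to treewidth two, unless $\mathrm P=\mathrm{NP}$. A minor-closed class that omits $C_k$ contains no graph with a $C_k$ minor, so Theorems 5.5 and 6.1(a) give the classification.

**Corollary 6.2.** *Fix $d\ge3$ and a minor-closed class $\mathcal G$. Marginal MAP with at most $d$ states per variable on graphs in $\mathcal G$ is NP-hard if $\mathcal G$ contains every comb. Otherwise it is solvable in polynomial time.*

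## 7 Conclusion

Splitting Hölder weights among candidate assignments turns a decomposition bound into an exact method. It shows that marginal MAP is tractable on Boolean trees, and it classifies all minor-closed classes for three or more states. The exponent in Theorem 5.5 grows rapidly with $d$ and $k$, and we have not tried to optimize it. The corresponding classification for Boolean variables remains open. By Theorem 5.2, it must have a different form.

## References

[1] F. Barth, S. Funke, C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. *ESA*, 2022.

[2] D. Bienstock, N. Robertson, P. Seymour, R. Thomas. Quickly excluding a forest. *J. Combin. Theory B*, 1991.

[3] M. Bougeret, B. Jansen, I. Sau. Bridge-depth characterizes which structural parameterizations of vertex cover admit a polynomial kernel. *ICALP*, 2020.

[4] R. Brent. Fast multiple-precision evaluation of elementary functions. *JACM*, 1976.

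[5] A. Cassandra, M. Littman, N. Zhang. Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes. *UAI*, 1997.

[6] V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *UAI*, 2008.

[7] C. de Campos. New complexity results for MAP in Bayesian networks. *IJCAI*, 2011.

[8] C. de Campos. Almost no news on the complexity of MAP in Bayesian networks. *PGM*, 2020.

[9] D. Dekker, B. Jansen. Kernelization for feedback vertex set via elimination distance to a forest. *WG*, 2022.

[10] P. Gritzmann, B. Sturmfels. Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM J. Discrete Math.*, 1993.

[11] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

[12] Q. Liu, A. Ihler. Bounding the partition function using Hölder's inequality. *ICML*, 2011.

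[13] Q. Liu, A. Ihler. Variational algorithms for marginal MAP. *JMLR*, 2013.

[14] D. Mauá, C. de Campos. Anytime marginal MAP inference. *ICML*, 2012.

[15] S. Onn, U. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 2004.

[16] L. Pachter, B. Sturmfels. Parametric inference for biological sequence analysis. *PNAS*, 2004.

[17] J. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *JAIR*, 2004.

[18] W. Ping, Q. Liu, A. Ihler. Decomposition bounds for marginal MAP. *NIPS*, 2015.

# Supplement

## A Proofs for Section 4

**Proof of Theorem 4.1.** Let $\varepsilon=\operatorname{gap}(S,S')$ and $u\in S$. By definition, $u\le\sum_kw_ku_k+\varepsilon$ entrywise, for some $u_k\in S'$ and positive weights summing to one. For each $y$, apply (2) to $f_k=\exp[w_k(\theta+u_k)]$. Since $\bigoplus^{w_k}_xf_k=\exp[w_kF(u_k)(y)]$, we get $F(u)\le\sum_kw_kF(u_k)+\varepsilon$. ∎

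**Proof of Proposition 4.3.** Replace the maximum over $y$ by a maximum over beliefs $b$, and exchange it with the minimum over $w$ by the minimax theorem. This gives the formula. The other claims follow because $\sigma$ turns Minkowski sums into sums and unions into maxima. ∎

**Proof of Theorem 4.2.** For every node $i$,
$$\operatorname{gap}(E_i(U),E_i(U'))\le\operatorname{gap}(U,U').$$
For $i\in A$ this is Theorem 4.1. For $i\in B$ it follows by taking $b$ to be a point mass in Proposition 4.3.

Fix $x_B$, and let $m_i$ be the exact log-message from $i$ to its parent. Thus $m_i=F_i(\sum_jm_j)$ for $i\in A$, and $m_i=\theta_i(x_i,\cdot)+\sum_jm_j(x_i)$ for $i\in B$. In both cases $m_i\in E_i(\{\sum_jm_j\})$, so
$$\operatorname{gap}(\{m_i\},\Delta_i)\le\sum_j\operatorname{gap}(\{m_j\},\Delta_j)+\operatorname{gap}(E_i(U_i),\Delta_i).$$
Apply this from the leaves upward. At the root, the left side equals $\log Q(x_B)-\max\Delta_r$. ∎

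## B Proof of Lemma 5.1

Distinct tables define distinct linear functions on the simplex. Hence the maximizer in $\sigma_S(b)$ is unique outside finitely many hyperplanes. It follows that $\operatorname{prune}(S)$ depends only on the function $\sigma_S$ and consists of vertices of the convex hull of $S$. By continuity it defines the same function $\sigma_S$. A table belongs to $\operatorname{prune}(S)$ exactly when it is the strict maximizer at some belief, which one linear program decides.

The function $\sum_j\sigma_{S_j}$ is linear on each cell cut out by the hyperplanes $\langle b,s-s'\rangle=0$, for distinct $s,s'$ in the same $S_j$. An arrangement of $H$ hyperplanes in dimension at most $q$ has at most $(H+1)^q$ cells, and here $H+1\le(\sum_jN_j)^2$. This proves the general bound. Adding the sets one at a time and pruning after each addition takes polynomial time, since the bound also holds for partial sums.

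If $q=2$, each $\sigma_{S_j}$ has at most $N_j-1$ breakpoints, and every breakpoint of the sum is one of these. ∎

## C Proof of Theorem 5.2

**Accuracy.** By Theorem 4.1 and the triangle inequality, each gap term in (3) is at most $\eta$. Hence $\Phi\le L(\Delta)\le\max\Delta_r+n\eta$.

Let $n_i$ be the size of the subtree at $i$. Each $\delta\in\Delta_i$ is recorded with an assignment of the max nodes in that subtree, and the exact message of this assignment satisfies $\delta\le m_i+n_i\eta$. This follows by induction, because the message updates are monotone and commute with adding constants. The output $\hat x_B$ therefore satisfies
$$\log Q(\hat x_B)\ge\max\Delta_r-n\eta\ge\Phi-2n\eta.\tag{4}$$
With $\eta=0$, these inequalities give $L(\Delta)=\Phi$.

**Size.** Let $N_i=|\Delta_i|$. A max node has $N_i\le d_i$. By Lemma 5.1, a Boolean sum node has $N_i-1\le\sum_j(N_j-1)$. Induction gives the stated bound.

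If all variables are Boolean, then $N_i\le n+1$. Finding the children's breakpoints, sorting them, and forming the new tables costs $O(n\log n)$ operations per child. The total is $O(n^2\log n)$.

**Zeros and exactness.** The following argument applies to any graph. Scale each factor to have integer entries, so that $Q$ is integer-valued, and set
$$Z=\prod_id_i\cdot\prod_\alpha\max(1,\max\psi_\alpha).$$
Replace every zero entry by $1/(4Z)$. The new objective $Q'$ satisfies $Q\le Q'\le Q+1/4$ and $Q'\le Z$.

Run the algorithm on the new model with $\eta=1/(8nZ)$. By (4),
$$Q'(\hat x_B)\ge(1-2n\eta)\max Q'\ge\max Q'-\tfrac14 .$$
Thus $Q(\hat x_B)\ge\max Q-1/2$, and integrality makes $\hat x_B$ optimal.

Both $\log(1/\eta)$ and the magnitudes of all log-table entries are polynomial in the input length. Rounding to a common dyadic grid therefore keeps all numbers of polynomial length. Evaluating $\exp$ and $\log$ to this precision takes polynomial time [4]. Pruning is performed exactly, on the rounded rational tables. ∎

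## D Proof of Lemma 5.3

A *bead* is a vertex set inducing a connected graph that is not a path. A *necklace* is a sequence of disjoint beads with an edge between each consecutive pair. Let $\nu(G)$ be the greatest length of a necklace. Then $\nu(G)=0$ exactly when every component of $G$ is a path.

A necklace of length $k$ gives a $C_k$ minor. Inside each bead, take a shortest path from the vertex where the necklace enters to the vertex where it leaves, choosing arbitrarily at the two ends. This path is induced, so it is not the whole bead. Some other vertex of the bead is therefore adjacent to it. Contract each path and keep these vertices as leaves. Hence $\nu(G)<k$.

Suppose $G$ is connected and $\nu=\nu(G)\ge1$. Any two necklaces of length $\nu$ share a vertex. Otherwise, take a shortest path between them, joining a bead $S$ of one to a bead $S'$ of the other, and absorb its interior into $S$. Keep the longer side of each necklace, including $S$ and $S'$. Each side has at least $(\nu+1)/2$ beads, so together they form a longer necklace, a contradiction.

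A graph excluding a forest on $h$ vertices as a minor has pathwidth at most $h-2$ [2]. So $G$ has a path decomposition with bags of size at most $2k-1$. The bags meeting a given necklace form an interval, and the intervals of the longest necklaces intersect pairwise. One bag therefore meets all of them, and deleting it lowers $\nu$.

Deleting a vertex lowers the depth by at most one. Induction over components now gives $\operatorname{depth}(G)\le(2k-1)\nu(G)\le2k^2$. ∎

## E Proof of Lemma 5.4

We use induction on $w$, for all $q$ at once. The case $w=1$ is trivial.

Append the coordinate $2^e$ to the weight of the $e$-th arc. The original polytope is a projection of the new one, so it suffices to count the new vertices. Call $b\in\mathbb R^{q+1}$ *generic* if distinct arc sets have distinct total scores $\langle b,\cdot\rangle$. Generic vectors are dense, so every vertex is the unique maximizer for some generic $b$.

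Fix a generic $b$. A *geodesic* is a path of highest score between its own endpoints. Subpaths of geodesics are geodesics, and two geodesics that meet in two layers coincide in between. For each *step*, meaning a pair of consecutive layers, take the perfect matching of highest score. Call an arc outside these matchings a *switch*. Put $s=(w^4+1)(w!+w)$.

**Claim.** *Let $I$ be an interval of layers in which every vertex lies on a geodesic spanning $I$. Then every geodesic inside $I$ has at most $s$ switches.*

There are at most $w^2$ spanning geodesics, and each pair meets in a possibly empty interval of layers. So there are at most $w^4$ steps at which some pair merges or splits. Removing these steps leaves at most $w^4+1$ *phases*. Within a phase, the spanning geodesics form $w$ disjoint geodesics $R_1,\dots,R_w$ that cover all vertices.

Label each vertex of the phase by the path $R_a$ through it. Each best matching then becomes a permutation of the labels. Suppose $w!$ steps had a permutation other than the identity. Two of the $w!+1$ prefix products of these permutations would coincide, so some nonempty consecutive run of them would compose to the identity. Using the best matchings at those steps gives $w$ paths with the same respective endpoints as $R_1,\dots,R_w$ and a higher total score. This is impossible.

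Hence the paths $R_a$ use switches in fewer than $w!$ steps of the phase. Any geodesic meets each $R_a$ in an interval, so it moves between them at most $w-1$ times. Summing over the phases and the removed steps proves the claim.

**Types.** The best matchings are determined by the signs of at most $n(w!)^2$ linear forms in $b$. By the cell bound in Supplement B, there are polynomially many possibilities for them.

Given the matchings, a path is specified by its first vertex, its last layer and its switches. So only polynomially many paths have at most $2s+2$ switches. By the cell bound again, these paths have polynomially many possible rankings by score. Call the matchings together with this ranking the *type* of $b$. It remains to count the optimal paths within one type.

**Blocks.** Put $t_0=0$. Let $t_j$ be the least $t$ such that $[t_{j-1},t]$ contains a geodesic with more than $s$ switches. Stop when there is no such $t$, after defining $t_1,\dots,t_p$. The *blocks* are the intervals $[t_{j-1},t_j]$ and a final block $[t_p,n]$.

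By minimality of $t_j$, a geodesic inside one block has at most $s+1$ switches. Scanning $t$ upward, we can therefore read these geodesics, and hence each $t_j$, from the type. A geodesic inside two consecutive blocks has at most $2s+2$ switches, so the type determines it too.

By the claim, each block $j\le p$ contains a vertex $v_j$ that lies on no geodesic spanning the block. Take the first such vertex. Its layer $\ell_j$ is interior to the block, because every vertex of an end layer is an endpoint of a spanning geodesic. The geodesic $P$ between the prescribed endpoints avoids every $v_j$.

**Reducing the width.** If $p=0$, the type determines $P$. Otherwise, form a layered graph from the layers $\ell_1,\dots,\ell_p$ with the vertices $v_j$ deleted. Give each arc the total weight of the geodesic between its ends. This graph has width $w-1$ and depends only on the type.

Its paths represent distinct paths of the original graph, and they include the part of $P$ between $\ell_1$ and $\ell_p$. That part is the unique best path between its ends, so its weight is a vertex of the corresponding polytope.

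There are at most $w^2$ choices of these ends. For each choice, induction gives polynomially many vertices, and the type determines the two remaining parts of $P$. ∎

## F Proof of Theorem 5.5

We may assume that $G$ is connected. Let $t=2k^2$. By Lemma 5.3, deleting one vertex at a time and recursing on components reaches paths within $t$ levels. Exhaustive search finds such a recursion in time $n^{O(t)}$.

Consider a component $C$ in this recursion, and let $K$ be the set of at most $t$ vertices deleted above it. Every factor meeting $C$ has its scope in $C\cup K$. Fix an assignment $z$ of $K\cap B$. Each assignment of $C\cap B$ gives a message
$$m(y)=\log\sum_{x_{C\cap A}}\exp\sum_{\alpha\cap C\ne\emptyset}\theta_\alpha ,$$
indexed by the at most $d^t$ assignments $y$ of $K\cap A$. Let $M(C,z)$ be the set of these messages. We compute a set $\Delta(C,z)$ of polynomial size with two properties:

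1. $\operatorname{gap}(M(C,z),\Delta(C,z))\le|C|\eta$.
2. Each $\delta\in\Delta(C,z)$ is recorded with an assignment whose message satisfies $\delta\le m+|C|\eta$.

**Paths.** Suppose $C$ induces a path, with max nodes $v_1,\dots,v_p$ in order. If $p\le1$, enumerate and round the messages. Otherwise, the sum factorizes over the stretches between consecutive max nodes. After absorbing the two end stretches,
$$m=\sum_{l=1}^{p-1}g_l(x_{v_l},x_{v_{l+1}}).$$
Each $g_l(a,a')$ is a table in $y$, computable by multiplying transfer matrices. Round these tables to within $\eta$. Starting from $S_1(a)=\{0\}$, compute
$$S_{l+1}(a')=\operatorname{prune}\Big(\bigcup_a\big(S_l(a)+g_l(a,a')\big)\Big),$$
and return $\bigcup_aS_p(a)$.

The set $S_l(a)$ defines the same function $\sigma$ as the set of all prefix sums ending in $a$. By Supplement B, it consists of vertices of their convex hull. Lemma 5.4 bounds its size by a polynomial, once states are duplicated so that every layer has width $d$. Both properties hold because rounding changes each message by at most $|C|\eta$.

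**Other components.** Let $v$ be the deleted vertex, and let $C_j$ be the components of $C-v$. Let $\theta_v$ be the sum of the log-factors that meet $C$ only in $v$. If $v\in A$, set
$$\Delta(C,z)=F\Big(\operatorname{prune}\sum_j\Delta(C_j,z)\Big),$$
where $F$ is the map of Theorem 4.1 with $\theta=\theta_v(\cdot,\cdot,z)$. If $v\in B$, set
$$\Delta(C,z)=\bigcup_x\Big(\theta_v(x,\cdot,z)+\operatorname{prune}\sum_j\Delta(C_j,(z,x))\Big).$$
In both cases, round the result to within $\eta$.

The exact sets $M$ obey the same recursions without pruning or rounding. Theorem 4.1 and Proposition 4.3 therefore give property 1. Property 2 follows by monotonicity, as in Supplement C.

By Lemma 5.1, one level takes sets of size at most $N$ to sets of size at most $d(nN)^{2d^t}$. There are at most $t$ levels and $nd^t$ pairs $(C,z)$, so the running time is polynomial. At the top level the tables are scalars, and the two properties give (4). The exactness argument of Supplement C completes the proof. ∎

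## G Proof of Theorem 6.1

We reduce from Subset Sum, with positive integers $a_1,\dots,a_m$ and a target $0\le T\le\sum_ka_k$. Put
$$W=m+\sum_ka_k,\qquad K=4W^2,\qquad c=1-\frac{m+T}{K},\qquad \rho_k(x)=1-\frac{1+a_kx}{K}.$$
For $x\in\{0,1\}^m$, let $\pi(x)=\prod_k\rho_k(x_k)$ and $S=m+\sum_ka_kx_k$. Then
$$0\le\pi(x)-\Big(1-\frac SK\Big)\le\frac{S^2}{2K^2}\le\frac1{8K}.$$
So $|\pi(x)-c|\le1/(8K)$ if $x$ solves the instance, and $|\pi(x)-c|\ge7/(8K)$ otherwise.

Writing $\rho=\rho_k(x_k)\in(0,1)$, define
$$M_k(x_k)=\begin{pmatrix}\rho^2&\rho(1-\rho)\\0&\rho\end{pmatrix}.$$
Right multiplication by this matrix takes the row vector $(u^2,\ u(2c-u))$ to the same vector with $\rho u$ in place of $u$. Hence
$$Q(x):=(1,\ 2c-1)\,M_1(x_1)\cdots M_m(x_m)\begin{pmatrix}0\\1\end{pmatrix}=c^2-(\pi(x)-c)^2 .$$
The instance is solvable exactly when $\max Q\ge c^2-1/(4K^2)$. All matrix and vector entries are non-negative rationals of polynomial length. Expanding the product writes $Q$ as a sum over bits $h_0,\dots,h_m$. It remains to realize this sum on each of the two graphs.

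**(a)** Let the $k$-th path node of the comb be a sum variable with states $(h_{k-1},h_k)\in\{00,01,11\}$. The path edges force shared bits to agree. The $k$-th leaf is the max variable $x_k$, and its edge carries the entry $M_k(x_k)_{h_{k-1}h_k}$. The two boundary vectors become unary factors.

**(b)** Let the $h_k$ be Boolean sum variables. We have
$$M_k(x_k)_{hh'}=\mathbf 1[h\le h']\;\beta_k(x_k,h)\;\gamma_k(x_k,h'),$$
where $\beta_k(x_k,\cdot)=(\rho(1-\rho),\ \rho)$ and $\gamma_k(x_k,\cdot)=(\rho/(1-\rho),\ 1)$. With the same unary factors, this is a pairwise model on the triangles $\{h_{k-1},x_k,h_k\}$. ∎
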